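\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\KK}{\mathrm{K}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Polynomial Error Bounds for MDL Prediction\\ of Infinite Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Milovanov proposed to predict the bit that follows a string $x$ by the computable measure $Q$ minimizing $3\KK(Q)-\log Q(x)$. If the bits come from a computable measure $P$, the best known bound for the expected sum of squared errors of this predictor is $O(2^{\KK(P)})$. We prove that the sum is polynomial in $\KK(P)$ whenever the conditional probabilities of $P$ are bounded away from $0$ and $1$. For arbitrary $P$ we prove the bound $\poly(\KK(P))\,2^{2I/3}$, where $I\le\KK(P)$ is the amount of information about the halting problem in an optimal program for $P$. We also show that, for some optimal decompressor, no polynomial bound holds for all $P$.
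\end{abstract}

\section{Introduction}

A \emph{measure} on the binary tree is a function $P\colon\{0,1\}^*\to[0,1]$ with $P(\Lambda)=1$ for the empty string $\Lambda$ and $P(x)=P(x0)+P(x1)$ for all $x$. It is \emph{computable} if its values are rational and some program transforms $x$ into $P(x)$. Fix an optimal prefix-free decompressor $U$, and let $\KK$ be the corresponding prefix complexity~\cite{suv}. The complexity $\KK(P)$ is the minimum of $\KK(\pi)$ over all programs $\pi$ for $P$.

Suppose that bits are generated according to an unknown computable measure $P$. Having seen a string $x$, we want to estimate $P(0\cnd x)=P(x0)/P(x)$. Solomonoff's predictor does this with expected sum of squared errors $O(\KK(P))$~\cite{sol}, but its error need not tend to zero on every Martin-L\"of random sequence~\cite{hm}.

Milovanov~\cite{mil} studied a predictor based on the minimum description length (MDL) principle. Fix a rational $\alpha>1$; in~\cite{mil} it equals $3$. The \emph{best explanation} $Q^x$ for $x$ is a computable measure $Q$ that minimizes
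\[
\alpha\KK(Q)-\log Q(x).
\]
Ties are broken arbitrarily. The prediction is $H(0\cnd x)=Q^x(0\cnd x)$, and its total error is
\[
\Err(P)=\sum_x P(x)\,(P(0\cnd x)-H(0\cnd x))^2 .
\]

\begin{theorem}[\cite{mil}]\label{th:mil}
Let $\alpha=3$ and let $P$ be computable. Then $P(0\cnd x)-H(0\cnd x)\to0$ along every Martin-L\"of $P$-random sequence, and $\Err(P)=O(\KK(P)\,2^{3\KK(P)/2})$.
\end{theorem}

Milovanov asked whether this bound can be improved. He obtained a polynomial bound for a different predictor, which is given an enumerable class of measures that contains $P$ and is closed under mixtures. For $H$ itself, the best bound we know is a special case of a result of Li, Mao, Teng and Yang, which extends the analysis of the case $\alpha=1$ by Poland and Hutter~\cite{ph}.

\begin{theorem}[{\cite[Theorem 1.1]{lmty}}]\label{th:lmty}
$\Err(P)=O(2^{\KK(P)})$ for every computable $P$.
\end{theorem}

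This theorem holds for any countable class of measures with any prefix code in place of $\KK$, and in that generality it is tight~\cite{ph,lmty}. We show that much more is true for Kolmogorov complexity. The predictor stays the same, so it still converges on random sequences. Below, polynomials and $O$-constants may depend on $\alpha$ and on the decompressors, but not on $P$ or on the way ties are broken.

Our first result says that large total error can come only from bits that are almost determined by the past.

\begin{theorem}\label{th:uncertain}
For every computable measure $P$,
\[
\sum_x P(x)\min\bigl\{(P(0\cnd x)-H(0\cnd x))^2,\ P(0\cnd x),\ P(1\cnd x)\bigr\}\le\poly(\KK(P)).
\]
Hence, for every $\delta>0$, the strings $x$ with $\delta\le P(0\cnd x)\le1-\delta$ contribute at most $\poly(\KK(P))/\delta$ to $\Err(P)$. In particular, if all conditional probabilities of $P$ lie in $[\delta,1-\delta]$, then $\Err(P)\le\poly(\KK(P))/\delta$.
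\end{theorem}

Nothing is assumed here about the structure of $P$ or the time needed to compute it.

The second result bounds the whole error for all $P$. Let $\KK^{0'}$ be prefix complexity with an oracle for the halting problem. The difference $I(\pi)=\KK(\pi)-\KK^{0'}(\pi)$ is the usual measure of the information in $\pi$ about the halting problem. It lies between $-O(1)$ and $\KK(\pi)$.

\begin{theorem}\label{th:info}
If a program $\pi$ computes a measure $P$, then
\[
\Err(P)\le\poly(\KK(\pi))\cdot2^{(1-1/\alpha)I(\pi)}.
\]
\end{theorem}

\begin{corollary}\label{cor}
\textup{(a)} $\Err(P)\le\poly(\KK(P))\,2^{(1-1/\alpha)\KK(P)}$ for every computable $P$. For $\alpha=3$ this is $\poly(\KK(P))\,2^{2\KK(P)/3}$.

\textup{(b)} Let a program $\pi$ be produced by a probabilistic algorithm. The probability that $\pi$ computes a measure $P$ with $\Err(P)>t\cdot\poly(\KK(\pi))$ is $O(t^{-\alpha/(\alpha-1)})$. Only the $O$-constant depends on the algorithm.
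\end{corollary}

Finally, we show that the exceptions left by these theorems can occur, and that the factor $1/\delta$ is optimal.

\begin{theorem}\label{th:lower}
Let $\gamma=(1-1/\alpha)/3$. There is an optimal decompressor $U$ such that the following holds for all large $k$, however ties are broken.

\textup{(a)} Some measure $P$ with $\KK(P)\le k$, concentrated on one sequence, has $\Err(P)\ge2^{\gamma k}/\poly(k)$.

\textup{(b)} If $2^{-\gamma k}\le\delta\le1/2$, then for some $P$ with $\KK(P)\le k$ the strings $x$ with $\delta\le P(0\cnd x)\le1-\delta$ contribute at least $1/(\delta\poly(k))$ to $\Err(P)$.
\end{theorem}

The exponents in Corollary~\ref{cor}(a) and Theorem~\ref{th:lower}(a) do not match: for $\alpha=3$ they are $2/3$ and $2/9$.

As in~\cite[Section 4]{mil}, the upper bounds come from combining many good explanations into a better one. The difficulty is that we cannot tell which programs are total, so we cannot simply mix them.

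Section~\ref{sec:prelim} contains the common part of the two upper bounds. Theorems~\ref{th:uncertain}, \ref{th:info} and~\ref{th:lower} are proved in Sections~\ref{sec:uncertain}, \ref{sec:info} and~\ref{sec:lower}.

\section{Classifying the errors}\label{sec:prelim}

Write $\Delta_x(P,F)=(P(0\cnd x)-F(0\cnd x))^2$. A product $P(x)\Delta_x(P,F)$ is taken to be zero if $P(x)=0$. We often use the inequality $\Delta_x(P,Q)\le2\Delta_x(P,F)+2\Delta_x(Q,F)$.

Recall Solomonoff's argument. Let $G$ be a multiple of a measure with $G\ge P$, and let $\Phi=P\ln(G/P)\ge0$, where $\Phi(x)=0$ if $P(x)=0$. Then $\Phi(x)-\Phi(x0)-\Phi(x1)$ is $P(x)$ times the Kullback--Leibler divergence of $P(\cdot\cnd x)$ from $G(\cdot\cnd x)$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\Phi(x)\ge\Phi(x0)+\Phi(x1)+2P(x)\Delta_x(P,G).
\end{equation}

\begin{lemma}\label{lem:sol}
For all measures $P,F$, computable or not, and all $C>0$,
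\[
\sum_{x:\ P(x)\le CF(x)}P(x)\Delta_x(P,F)\le2\ln(1+C).
\]
\end{lemma}

\begin{proof}
Let $G=P+CF$. Summing~\eqref{eq:pinsker} gives $\sum_xP(x)\Delta_x(P,G)\le\frac12\ln(1+C)$. The number $G(0\cnd x)$ is a weighted average of $P(0\cnd x)$ and $F(0\cnd x)$. If $P(x)\le CF(x)$, the second weight is at least $1/2$, so $\Delta_x(P,F)\le4\Delta_x(P,G)$.
\end{proof}

A \emph{description} is a string $j$ in the domain of $U$. It \emph{reaches level $n$} if the program $U(j)$ halts on all strings of length at most $n$ and its values there satisfy the conditions for a measure. This property is enumerable. The values on the levels reached form a \emph{partial measure} $Q_j$ (cf.\ the quasimeasures of~\cite{hm}). We call $j$ \emph{total} if it reaches all levels. Every partial measure extends, non-effectively, to a measure. So Lemma~\ref{lem:sol} also applies to partial measures, with the sum restricted to the terms that are defined.

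Fix a computable measure $P$ and an integer $k\ge\KK(P)$. Put
\[
m=\Bigl\lceil\alpha k+\frac{\alpha k}{\alpha-1}\Bigr\rceil\ge4,\qquad N=2^m.
\]
Let $J$ be the set of descriptions of length at most $m$; by Kraft's inequality $|J|\le N$. Let $j(x)$ be a shortest description of $Q^x$. For integers $0\le a\le m$ and $|b|\le m$, define the \emph{class}
\[
X_{a,b}=\{x:\ \KK(Q^x)=a,\quad 0<2^{-b}P(x)\le Q^x(x)<2^{1-b}P(x)\}.
\]
There are $O(m^2)$ classes. If $x\in X_{a,b}$, then no computable measure $R$ explains $x$ better than $Q^x$, so
\begin{equation}\label{eq:best}
R(x)\le2^{\alpha(\KK(R)-a)+1-b}\,P(x).
\end{equation}

\begin{lemma}\label{lem:classes}
The strings that belong to no class contribute at most $4$ to $\Err(P)$. The class $X_{a,b}$ contributes $O(m2^a)$.
\end{lemma}

\begin{proof}
Let $P(x)>0$ and $Q=Q^x$. Comparing $Q$ with $P$, we get $P(x)\le2^{\alpha(k-\KK(Q))}Q(x)\le NQ(x)$. So if $x$ is in no class, then either $\KK(Q)>m$, or $\KK(Q)\le m$ and $P(x)\le Q(x)/N$.

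In the first case $P(x)\le2^{-\KK(Q)}Q(x)$. By Lemma~\ref{lem:sol}, each such $Q$ contributes at most $2\cdot2^{-\KK(Q)}$, and these numbers sum to at most $2$. In the second case each of at most $N$ measures contributes at most $2/N$. Finally, at most $2^a$ measures have complexity $a$, and each contributes at most $2\ln(1+N)\le2m$.
\end{proof}

We also use the splitting of a list according to the binary digits of its length. In algorithmic statistics this splitting produces the standard descriptions~\cite{gtv,vs}. An \emph{$i$-batch} is an interval of integers $[2l\cdot2^i,(2l+1)2^i)$, where $l\ge0$. The $i$th digit of a number is its binary digit of weight $2^i$.

\begin{lemma}\label{lem:batch}
If the $i$th digit of $t$ is $1$, then every $i$-batch that starts at a number at most $t$ is contained in $[0,t)$. The last such batches, one for each of these $i$, partition $[0,t)$.
\end{lemma}

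\begin{proof}
Let $u$ be $t$ with the digits $0,\dots,i$ replaced by zeros. The last $i$-batch in question is $[u,u+2^i)$. Its right endpoint is $t$ with the digits below the $i$th replaced by zeros. Both claims follow.
\end{proof}

Thus, if an algorithm enumerates $t$ items and we know a position $i$ at which $t$ has digit $1$, we can safely wait for the end of any $i$-batch that has begun. This advice costs only $O(\log\log t)$ bits.

\section{Prediction of uncertain bits}\label{sec:uncertain}

In this section we prove Theorem~\ref{th:uncertain}, with $k=\KK(P)$. For each total description $j$ we construct a measure $R_j$ of almost the same complexity. It waits for a group of other descriptions, and then concentrates part of its mass on a small random portion of the tree. If the error were large at strings where $P$ has room to branch, some $R_j$ would violate~\eqref{eq:best}.

First we arrange the waiting. A \emph{schedule} consists of a partition of the levels into finite intervals, called \emph{blocks}, and, for each block $B=[n,n')$, a partition of the descriptions in $J$ that reach level $n'$ into \emph{groups}. We require an algorithm that finds the block of a given level and, given $B$ and a description $j\in J$ that reaches level $n'$, outputs the whole group of $j$. A \emph{cell} is a schedule together with one of its blocks $B$ and one group $A$ for this block. The cell \emph{covers} $x$ if $|x|\in B$ and $j(x)\in A$.

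\begin{lemma}\label{lem:cells}
There are $O(m^2)$ cells, whose schedules have algorithms of complexity $O(\log m)$, such that the strings that lie in the classes and are not covered by these cells contribute at most $1$ to $\Err(P)$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the sum of $Q_p(x)\Delta_x(Q_p,Q_j)$ over all $p,j\in J$ and all $x$ such that $p,j$ reach level $|x|+1$ and $0<Q_p(x)\le NQ_j(x)$. By Lemma~\ref{lem:sol}, $\Sigma=O(mN^2)$. Given $m$, we can enumerate the terms. Let $\Sigma_s$ be the sum of the terms with $|x|<s$ found in $s$ steps. Let $t=\max_s\lfloor\Sigma_s\rfloor$, and for $0\le u\le t$ let $s_u$ be the least $s$ with $\Sigma_s\ge u$.

Since $\Sigma\le t+1$, the terms with $|x|\ge s_t$ sum to at most $1$. They include $P(x)\Delta_x(P,H)$ for all strings $x$ of length at least $s_t$ in the classes. So it suffices to cover the shorter ones.

Choose $i$ such that the $i$th digit of $t$ is $1$. For each $i$-batch $[u,u')\subset[0,t)$, declare $[s_u,s_{u'})$ a \emph{main} block if it is non-empty. Every other level forms a block by itself. A level $n$ lies in a main block if and only if $\lfloor\Sigma_n\rfloor$ lies in an $i$-batch. In that case, by Lemma~\ref{lem:batch}, we can find the endpoints of the block by waiting.

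Next enumerate, without repetitions, the pairs $(B,j)$ where $B=[n,n')$ is a main block and $j\in J$ reaches level $n'$. Number them from $0$. Their total number is some $t'\le tN$. Choose $i'$ such that the $i'$th digit of $t'$ is $1$. For a main block $B$, put $j$ and $j'$ in the same group if the numbers of $(B,j)$ and $(B,j')$ lie in the same $i'$-batch. All remaining groups are singletons. Again by Lemma~\ref{lem:batch}, groups can be found by waiting. So we have a schedule, determined by $m$ and by $i,i'=O(m)$.

For each choice of $(i,i')$, take the block given by the last $i$-batch and, for this block, the group given by the last $i'$-batch, provided both are non-empty. As $i$ varies, these blocks partition $[0,s_t)$. For fixed $i$, as $i'$ varies, the groups contain all total descriptions in $J$. So these cells cover all strings of length less than $s_t$ in the classes.
\end{proof}

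Fix one of these schedules. The next lemma gives every group a common forecast. It uses the method of specialists of Freund, Schapire, Singer and Warmuth~\cite{fssw}.

\begin{lemma}\label{lem:forecast}
There are rational-valued partial measures $F_j$, for $j\in J$, with the following properties.

\textup{(a)} $F_j$ is defined up to level $n'$ for every block $[n,n')$ such that $j$ reaches level $n'$. It is computable from $j$ and the schedule.

\textup{(b)} $Q_j\le NF_j$ wherever $F_j$ is defined.

\textup{(c)} If $A$ is a group for a block $B$ and $|x|\in B$, then there is a number $f_A(x)$ such that $F_j(x0)=f_A(x)F_j(x)$ for all $j\in A$.
\end{lemma}

\begin{proof}
Put $F_j(\Lambda)=1$. Define the weight $v_j(x)=Q_j(x)/F_j(x)$, with $v_j(x)=0$ if $Q_j(x)=0$. For $|x|\in B$ and a group $A$ for $B$, let
\[
f_A(x)=\frac{\sum_{j\in A}v_j(x)Q_j(0\cnd x)}{\sum_{j\in A}v_j(x)}.
\]
Here terms of weight zero are omitted, and $f_A(x)=1/2$ if all weights vanish. For $j\in A$, put $F_j(x0)=f_A(x)F_j(x)$ and $F_j(x1)=(1-f_A(x))F_j(x)$. By induction, $Q_j(x)>0$ implies $F_j(x)>0$, so the weights are well defined.

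For each bit $c$, the sum $\sum_{j\in A}v_j(xc)$ is either $\sum_{j\in A}v_j(x)$ or zero. Groups are disjoint, so the total weight does not increase along a path. At the root it is at most $N$, which gives (b).

To compute $F_j$ on a block, we need the group of $j$ and the weights of its members at the start of the block. These members reach the ends of all earlier blocks, so the recursion terminates.
\end{proof}

Put $\nu_j(x)=Q_j(x)\Delta_x(Q_j,F_j)$ and $\Phi_j=Q_j\ln(NF_j/Q_j)$. By~\eqref{eq:pinsker},
\begin{equation}\label{eq:budget}
\Phi_j(x)\ge\Phi_j(x0)+\Phi_j(x1)+\nu_j(x),\qquad\sum_x\nu_j(x)\le\Phi_j(\Lambda)\le m.
\end{equation}
We regard $\nu_j$ as mass that $j$ is free to redistribute.

Consider a block $[n,n')$, a group $A$ for it, and a string $y$ of length $n$. We work in the finite tree of extensions of $y$ of length less than $n'$. For a function $\nu$ on this tree, let $\hat\nu(x)$ be the sum of $\nu$ over all extensions of $x$ in the tree, including $x$. For $T\subset A$ write $\nu_T=\sum_{j\in T}\nu_j$. Put $w=\hat\nu_A(y)$, and call $x$ \emph{light} if $\hat\nu_A(x)\le N^{-9}w$. Extensions of a light string are light.

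The following lemma works for all $T\subset A$ at once, which matters because we do not know which members of $A$ are total. The random multipliers in its proof are those of priority sampling~\cite{dlt}.

\begin{lemma}\label{lem:concentrate}
From the functions $\nu_j$, $j\in A$, one can compute non-negative rational functions $\lambda_j$ on the tree, with $\hat\lambda_j(y)\le\hat\nu_j(y)$, that have the following property. Let $T\subset A$, let $X$ be a set of light strings, and let $\theta$ be a multiple of a measure such that $\hat\lambda_j(x)\le\theta(x)$ for all $j\in T$ and $x\in X$. Then
\[
\sum_{x\in X}\nu_T(x)\le O(m^2)\,\theta(y)+3N^{-2}w.
\]
\end{lemma}

\begin{proof}
If $w=0$, take $\lambda_j=0$. Otherwise let $A'$ consist of the $j\in A$ with $\hat\nu_j(y)\ge N^{-3}w$, and put $\lambda_j=0$ for $j\notin A'$. These discarded indices have total mass at most $N^{-2}w$.

Let $Z$ be the set of minimal light strings. For $j\in A'$ and $z\in Z$, choose $u_{j,z}\in\{1,\dots,N\}$ uniformly and independently. Put $\rho_j(x)=\nu_j(x)N/u_{j,z}$ if $x$ extends $z\in Z$, and $\rho_j(x)=0$ if $x$ is not light. For a non-empty $T\subset A'$, call a light string $x$ \emph{bad} if
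\[
\hat\rho_j(x)<\hat\nu_T(x)/(2m+1)\quad\text{for all }j\in T.
\]
We claim that with positive probability both of the following hold:
\begin{itemize}
\item[(i)] $\hat\rho_j(y)\le(m+2)\hat\nu_j(y)$ for all $j\in A'$;
\item[(ii)] for every non-empty $T\subset A'$, the bad strings have $\nu_T$-mass at most $2N^{-2}w$.
\end{itemize}

The expectation of $N/u_{j,z}$ is at most $m+1$, so that of $\hat\rho_j(y)$ is at most $(m+1)\hat\nu_j(y)$. Now let $x$ extend $z\in Z$, and let $\hat\nu_T(x)>0$ (otherwise $x$ is not bad). Put $p_j=(2m+1)\hat\nu_j(x)/\hat\nu_T(x)$. The string $x$ is bad exactly when $u_{j,z}>Np_j$ for all $j\in T$. This has probability at most
\[
\prod_{j\in T}\exp(1/N-p_j)\le e^{-2m}\le N^{-2}.
\]
So the expected mass of the bad strings is at most $N^{-2}w$.

Each quantity in (i) and (ii) is a sum over $z\in Z$ of independent terms with values in $[0,N\hat\nu_A(z)]$. Moreover,
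\[
\sum_{z\in Z}(N\hat\nu_A(z))^2\le N^2\cdot N^{-9}w\cdot w=N^{-7}w^2.
\]
By Hoeffding's inequality, each quantity exceeds its expectation by more than $N^{-3}w$ with probability at most $e^{-2N}$. Since $(N+2^N)e^{-2N}<1$ and $N^{-3}w\le\hat\nu_j(y)$ for $j\in A'$, the claim follows. Find the first choice satisfying (i) and (ii) by exhaustive search, and put $\lambda_j=\rho_j/(m+2)$.

Now let $T,X,\theta$ be as in the statement. Replace $T$ by $T\cap A'$; if it becomes empty, we are done. Otherwise remove the bad strings from $X$. These two changes decrease the sum by at most $3N^{-2}w$. Every remaining $x$ satisfies $\hat\nu_T(x)\le(2m+1)(m+2)\theta(x)$. Add these inequalities over the minimal remaining strings. They are pairwise incomparable extensions of $y$, so their $\theta$-values sum to at most $\theta(y)$.
\end{proof}

Apply this lemma to every block, group and string $y$. For total $j\in J$, this defines $\hat\lambda_j(x)$ for all $x$; the hat always refers to the block containing $|x|$.

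\begin{lemma}\label{lem:competitor}
For every total $j\in J$ there is a computable measure $R_j$ such that $\KK(R_j)\le|j|+O(\log m)$ and $R_j(x)\ge\hat\lambda_j(x)/(m+3)$ for all $x$.
\end{lemma}

\begin{proof}
For $|x|$ in a block $[n,n')$, let $S(x)$ be $\hat\lambda_j(x)$ plus the sum of $\Phi_j(x')$ over all extensions $x'$ of $x$ of length $n'$. For $|y|=n$ we have $S(y)\le\Phi_j(y)$, by~\eqref{eq:budget} and the inequality $\hat\lambda_j(y)\le\hat\nu_j(y)$. Hence $S(x)\ge S(x0)+S(x1)$ holds across the boundaries of blocks as well as inside them, and $S(\Lambda)\le m$.

Given $j$ and the schedule, we can compute $S$ with any precision. Compute rational numbers $S'(x)$ with
\[
2\cdot4^{-|x|}\le S'(x)-S(x)\le3\cdot4^{-|x|}.
\]
Then $S'(x)\ge S'(x0)+S'(x1)$ and $S'(\Lambda)\le m+3$. Put $R_j(\Lambda)=1$, $R_j(x0)=S'(x0)/(m+3)$ and $R_j(x1)=R_j(x)-R_j(x0)$. By induction, $R_j\ge S'/(m+3)$. Since $j$ is self-delimiting and the schedule has complexity $O(\log m)$, the bound for $\KK(R_j)$ follows.
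\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uncertain}]
By Lemmas~\ref{lem:classes} and~\ref{lem:cells}, it suffices to bound the sum over the strings of one class $X_{a,b}$ that are covered by one cell, with block $B=[n,n')$ and group $A$.

\textbf{Strings that are not light.} For each such $x$, choose a bit $c_x$ with $\hat\nu_A(xc_x)\le\hat\nu_A(x)/2$, where $\hat\nu_A$ is taken to be zero at level $n'$. The function $\hat\nu_A$ does not increase along a path in the block, and after $9m$ halvings the string is light. So an infinite sequence has at most $9m$ prefixes of the form $xc_x$. Taking the expectation, we get $\sum_xP(xc_x)\le9m$. The term of the theorem that corresponds to $x$ is at most $P(xc_x)$.

\textbf{Light strings.} Let $X$ be the set of light strings under consideration, and assume that it is non-empty. Let $T$ be the set of total descriptions of length $a$ in $A$. Thus $j(x)\in T$ for $x\in X$. By~\eqref{eq:best} and Lemma~\ref{lem:competitor},
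\[
\hat\lambda_j(x)\le\poly(m)\,2^{-b}P(x)\qquad\text{for all }j\in T,\ x\in X.
\]
Apply Lemma~\ref{lem:concentrate} with $\theta=\poly(m)2^{-b}P$, and sum over all $y$ of length $n$. By~\eqref{eq:budget}, the corresponding numbers $w$ sum to at most $Nm$. Therefore
\[
\sum_{x\in X}\nu_T(x)\le\poly(m)\,2^{-b}+3m/N.
\]

Let $F$ be the average of the measures $F_j$, $j\in T$. For $x\in X$ we have $F(0\cnd x)=f_A(x)=F_{j(x)}(0\cnd x)$, and so $P(x)\Delta_x(H,F)\le2^b\nu_{j(x)}(x)$. Since $2^b\le N$,
\[
\sum_{x\in X}P(x)\Delta_x(H,F)\le\poly(m).
\]
Also, $P(x)\le NQ_{j(x)}(x)\le N^2F_{j(x)}(x)\le N^3F(x)$ for $x\in X$. So Lemma~\ref{lem:sol} gives $\sum_{x\in X}P(x)\Delta_x(P,F)=O(m)$. The last two bounds imply $\sum_{x\in X}P(x)\Delta_x(P,H)\le\poly(m)$.

This proves the main inequality, as $m=O(\KK(P))$. The other claims follow because $\min\{\Delta,\delta\}\ge\delta\Delta$ for $\Delta,\delta\in[0,1]$.
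\end{proof}

\section{Errors and information about the halting problem}\label{sec:info}

In this section we prove Theorem~\ref{th:info}. Let $k=\KK(\pi)$ and $I=I(\pi)$, and let $p$ be a string of length $k$ with $U(p)=\pi$. Thus $Q_p=P$.

Fix a class $X_{a,b}$, and let $E$ be its contribution to $\Err(P)$. Since $I\ge-O(1)$, we may assume that $E>32m$. Choose an integer $e$ with $2^{e+1}<E\le2^{e+2}$. Then $2^e\ge8m$, and $e=O(m)$ by Lemma~\ref{lem:classes}. The parameters $k,m,a,b,e$ can be specified by $O(\log m)$ bits, and all algorithms below are given them. Our goal is the inequality
\begin{equation}\label{eq:goal}
\alpha e\le(\alpha-1)I+O(\log m).
\end{equation}

A \emph{term} is a triple $(q,j,x)$, where $q$ and $j$ are descriptions of lengths $k$ and $a$ that reach level $|x|+1$, and $0<Q_q(x)\le2^bQ_j(x)$. Its \emph{value} is $Q_q(x)\Delta_x(Q_q,Q_j)$. Fix an enumeration of all terms. By Lemma~\ref{lem:sol}, the terms with a given $q$ have total value $O(m2^a)$. The terms $(p,j(x),x)$ with $x\in X_{a,b}$ are called \emph{actual}; their total value is $E$.

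A \emph{witness} is a finite set of terms with the same $q$, with pairwise different strings $x$, and with total value at least $2^e$. First we show that a witness made of actual terms appears early if $I$ is small.

\begin{lemma}\label{lem:time}
There is a number $\tau$ with $\KK(\tau)\le I+a-e+O(\log m)$ such that some witness consisting of actual terms is enumerated within $\tau$ steps.
\end{lemma}

\begin{proof}
Record an \emph{event} for $q$ each time the total value of the enumerated terms with first component $q$ reaches a new positive multiple of $2^e$. Number the events $1,\dots,t$; here $t=O(m2^{k+a-e})$. There is at least one event for $p$. The terms for $p$ that appear after its last event have total value at most $2^e$. So the actual terms enumerated by the time of this event have value at least $E-2^e>2^e$, and they form a witness.

Let $v$ be the number of events from the last event for $p$ to the end of the list, inclusive, and let $2^h\le v<2^{h+1}$. With an oracle for the halting problem we can compute the whole list of events, and then $v$ determines $p$. Hence $k-I=\KK^{0'}(\pi)\le h+O(\log m)$.

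One of the last $v$ events has a number divisible by $2^h$. Let $\tau$ be the step at which it occurs. It is determined by $h$ and by an integer between $1$ and $t2^{-h}$. Therefore
\[
\KK(\tau)\le k+a-e-h+O(\log m)\le I+a-e+O(\log m).\qedhere
\]
\end{proof}

Next we cover all witnesses by a short list of measures. A similar greedy argument, for flows on a tree, appears in the work of Bauwens and Kuznetsov~\cite[Lemma 3.2]{bk}.

\begin{lemma}\label{lem:cover}
There is an algorithm that follows the enumeration of terms and builds a list of at most $16m2^{a+b-e}$ computable measures with the following property. After each step, every witness enumerated so far contains a term $(q,j,x)$ with $Q_q(x)\le G(x)$, where $G$ is the sum of the measures currently in the list.
\end{lemma}

\begin{proof}
After each step, while some witness violates the requirement, \emph{use} it as follows. Append to the list the measure that agrees with $Q_q$ up to the length of the longest string in the witness and continues with fair coin tosses. A witness is used at most once, so the loop terminates. It remains to count the used witnesses.

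Extend all $Q_j$, $j\in J$, to measures, and let $F$ be their average. This measure is needed only for the analysis. Since $Q_j\le NF$, Lemma~\ref{lem:sol} gives
\[
\sum_xQ_j(x)\Delta_x(Q_j,F)\le2m\qquad\text{for all }j\in J.
\]
In particular this holds for $j=q$. The strings in a witness $W$ are different, so
\[
\sum_{(q,j,x)\in W}Q_q(x)\Delta_x(Q_j,F)\ge2^{e-1}-2m\ge2^{e-2}.
\]

Now fix $j$ and $x$, and consider the used witnesses that contain a term of the form $(q,j,x)$, in the order of their use. Each of the corresponding numbers $Q_q(x)$ exceeds the sum of the previous ones and is at most $2^bQ_j(x)$. So their sum is at most $2^{b+1}Q_j(x)$. If $r$ witnesses have been used, we obtain
\[
r\,2^{e-2}\le2^{b+1}\sum_{|j|=a}\sum_xQ_j(x)\Delta_x(Q_j,F)\le2^{b+1}\cdot2^a\cdot2m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:info}]
Consider the list after step $\tau$, and let $r$ be its length. By Lemmas~\ref{lem:time} and~\ref{lem:cover}, there is $x\in X_{a,b}$ with $P(x)\le G(x)$. Split the list into $O(m)$ batches by Lemma~\ref{lem:batch}. For one of them, of size $2^i$, the average $R$ of its members satisfies $R(x)\ge2^{-i}P(x)/O(m)$. Then~\eqref{eq:best} gives
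\[
\alpha a+b\le\alpha\KK(R)+i+O(\log m).
\]

We can describe $R$ in two ways: by $i$ and the position of the batch in the list, or by $i$ and $\tau$. Thus
\[
\KK(R)\le\log r-i+O(\log m),\qquad\KK(R)\le\KK(\tau)+O(\log m).
\]
Use the first bound with coefficient $1$ and the second with coefficient $\alpha-1$. We get
\[
\alpha a+b\le(a+b-e)+(\alpha-1)(I+a-e)+O(\log m),
\]
which is~\eqref{eq:goal}. So every class contributes at most $\poly(m)2^{(1-1/\alpha)I}$. Summing over the classes and using Lemma~\ref{lem:classes} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), take $\pi$ with $\KK(\pi)=\KK(P)$. For (b), use the polynomial from Theorem~\ref{th:info}. Every program $\pi$ in question satisfies $2^{I(\pi)}>t^{\alpha/(\alpha-1)}$. The algorithm outputs it with probability $O(2^{-\KK(\pi)})=O(2^{-I(\pi)}2^{-\KK^{0'}(\pi)})$, and $\sum_\pi2^{-\KK^{0'}(\pi)}\le1$.
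\end{proof}

\section{A sequence with exponentially many errors}\label{sec:lower}

In this section we prove Theorem~\ref{th:lower}. The errors come from explanations that leave the true sequence one after another, as in~\cite[Example 8]{ph}. The work lies in making sure that no other total program gives a better explanation.

Fix an optimal prefix-free decompressor $U_0$, with complexity function $\KK_0$. Let $V_p$ be the partial measure with $U_0$-description $p$, set to zero where it is undefined. The coding theorem~\cite{suv} says that a non-negative lower semicomputable function $f$ on the natural numbers with finite sum satisfies $f(a)=O(2^{-\KK_0(a)})$. We need two consequences, with constants that depend only on $U_0$:
\begin{gather}
\#\{p\in\operatorname{dom}U_0:\ |p|\le s\}=O(2^{s-\KK_0(s)}),\label{eq:count}\\
\sum_{p\in\operatorname{dom}U_0}2^{-|p|}V_p(d)=O(2^{-\KK_0(a)})\quad\text{if }U_0(d)=a.\label{eq:mass}
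\end{gather}
For~\eqref{eq:count}, let $f(s)$ be the left-hand side divided by $2^s$. For~\eqref{eq:mass}, let $f(a)$ be the sum of the left-hand side over all $d$ with $U_0(d)=a$. By Kraft's inequality, both functions have finite sums.

\medskip\noindent\textbf{The decompressor.}
Let $C\ge5$ be a constant, to be chosen later. Put $U(0^Cp)=U_0(p)$; this makes $U$ optimal. For each $d$ such that $U_0(d)$ is a natural number $a>C$, we run a separate construction. Let $q$ be the least prime with $q^{3-1/\alpha}\ge2^a$, and put
\[
L=\lfloor2^{a-1-|d|}/q^2\rfloor\le q.
\]
If $L<2$, the construction does nothing. Otherwise $2^{a-|d|}\le4Lq^2$.

A \emph{point} is an element of $\{0,\dots,L-1\}\times\mathbb F_q^2$, and its \emph{height} is its first coordinate. For $u,v,w\in\mathbb F_q$ we have a \emph{line}
\[
\{(i,\ v+iu,\ w+iu^2):\ 0\le i<L\}.
\]
This is part of the incidence structure used by Wenger~\cite{wenger}. There are $q^3$ lines, each point lies on $q$ of them, and two lines share at most one point. Any three different vectors $(1,u,u^2)$ are linearly independent over $\mathbb F_q$. So there are no triangles: three lines that meet pairwise have a common point.

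For each point $j$ the construction gradually defines a partial measure $Q_j$, concentrated on the extensions of $d$. Assign to the points different strings of length exactly $a$ that begin with $1d$. On the string assigned to $j$, the decompressor $U$ outputs a program that computes $Q_j$ by simulating the construction. The domain of $U$ is prefix-free.

\medskip\noindent\textbf{The construction.}
For $p\in\operatorname{dom}U_0$ put
\[
\theta_p=2^{\alpha(|p|+C-a)}/(2q),
\]
and call $p$ a \emph{rival} if $\theta_p\le1$. By Kraft's inequality, there are at most $2^{a-C}(2q)^{1/\alpha}\le q^3/16$ rivals. Fix an integer $g$ with $2^{-g}<2^{-\alpha a}/(2q)$, so that $2^{-g}<\theta_p$ for all $p$.

Choose different extensions of $d$ of equal length: one string $z_\ell$ for each line $\ell$, and one more string $z_*$. For a point $j$ of height $i$, the measure $Q_j$ puts mass
\[
\mu_i=\frac{2L-i}{2Lq}\in\Bigl(\frac1{2q},\frac1q\Bigr]
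\]
on each $z_\ell$ with $j\in\ell$. The rest of its mass follows the path $z_*0^\infty$. None of these masses is ever split.

Initially all lines are \emph{unused}. Each line has a \emph{tip} $y_\ell$, initially $z_\ell$. The construction proceeds in rounds. At the start of a round, the tips of all unused lines have the same length $n$, and all $Q_j$ are defined exactly up to level $n$. For every unused line $\ell$, the masses that were put on $z_\ell$ are now at $y_\ell$. Some points are \emph{blocked} on some lines, by a rule given below. A round has three steps.

\begin{enumerate}
\item Choose an unused line $\ell$ on which at most $L/2$ points are blocked, and let $T$ be the set of its unblocked points. Declare $\ell$ used. Its tip never changes again. From now on, the mass on $\ell$ of the point of height $i$ follows the path $y_\ell0^i10^\infty$ whenever the measure of this point is extended.
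\item Extend the measures $Q_j$ with $j\in T$ level by level, moving their masses on unused lines along zeros. In parallel, search for a rival $p$ that reaches level $n+g$ and has $V_p(y_\ell)\ge\theta_p$. If one is found, say that it \emph{answers} in this round, and go to step 3.
\item For each unused line $\ell'$ disjoint from $T$, append $g$ bits to its tip so that $V_p(y_{\ell'})\le2^{-g}$. Pad the tips of all unused lines with zeros to a common length exceeding the level reached in step 2, and extend all $Q_j$ to that length.
\end{enumerate}

Step 3 is consistent with step 2, because the masses on lines disjoint from $T$ have not moved. It ensures that $p$ can answer in a later round only if the line of that round meets $T$.

In particular, the lines of the first two rounds in which $p$ answers have a common point. After the second of these rounds, we call this point the \emph{pivot} of $p$. The rival $p$ then \emph{blocks} its pivot on every line $\ell$ through the pivot such that $V_p(z_\ell)\ge\theta_p$. This condition is decidable, since $p$ has already reached the required level.

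\begin{lemma}\label{lem:three}
Each rival answers at most three times.
\end{lemma}

\begin{proof}
Let $\ell_1,\ell_2,\dots$ be the lines of the rounds in which $p$ answers, and let $T_1,T_2,\dots$ be the corresponding sets. Each line after $\ell_2$ meets both $\ell_1$ and $\ell_2$, so it passes through the pivot. Since $V_p(z_{\ell_3})\ge V_p(y_{\ell_3})\ge\theta_p$, the pivot is blocked on $\ell_3$ and does not belong to $T_3$. A fourth line would pass through the pivot and through a point of $T_3$, so it would share two points with $\ell_3$.
\end{proof}

Thus at most $3q^3/16$ rounds are completed, and more than $q^3/2$ lines are unused at the start of every round.

\begin{lemma}\label{lem:line}
If $C$ is large enough and $|d|=\KK_0(a)$, then step~1 can always be carried out.
\end{lemma}

\begin{proof}
We count the pairs $(p,\ell)$ such that $p$ blocks a point on $\ell$. The constants in this proof do not depend on $C$.

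We have $\KK_0(a)\le\KK_0(a-C)+2\log C+O(1)$. So, by~\eqref{eq:count}, there are $O(C^22^{-C}2^{a-|d|})$ rivals with $|p|\le a-C$. Each of them blocks a point on at most $q$ lines.

A rival with $|p|>a-C$ has $\theta_p\ge2^{|p|+C-a}/(2q)$. It blocks a point on at most
\[
V_p(d)/\theta_p\le2q\,2^{a-C}\,2^{-|p|}V_p(d)
\]
lines. By~\eqref{eq:mass}, these numbers sum to $O(2^{-C}q2^{a-|d|})$.

In total there are $O(C^22^{-C})Lq^3$ pairs. Choose $C$ so that this is at most $Lq^3/4$. Then one of the unused lines has at most $L/2$ blocked points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $a$ be large, and let $d$ be its shortest $U_0$-description. Then $|d|\le2\log a+O(1)$. By Bertrand's postulate $q^{3-1/\alpha}=O(2^a)$, so $L=\Omega(q^{1-1/\alpha}/a^2)$.

By Lemmas~\ref{lem:three} and~\ref{lem:line}, some round stays in step 2 forever. Let $\ell$ and $T$ be its line and its set; $|T|\ge L/2$. The measure $Q_j$ is total exactly when $j\in T$. Every total $U_0$-description $p$ has $V_p(y_\ell)<\theta_p$: a rival would otherwise be found in step 2, and for other $p$ we have $\theta_p>1$.

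Let $j\in T$ have height $i$, and let $x=y_\ell0^i$. The description of $Q_j$ has length $a$, and
\[
\alpha a-\log Q_j(x)=\alpha a-\log\mu_i<\alpha a+\log(2q).
\]
Every other total $U$-description does strictly worse on $x$:
\begin{itemize}
\item for a description $0^Cp$, we have $\alpha(|p|+C)-\log V_p(x)>\alpha a+\log(2q)$;
\item points of $T$ of height $i'>i$ give $x$ probability $\mu_{i'}<\mu_i$;
\item points of $T$ of smaller height, and measures from other constructions, give $x$ probability zero.
\end{itemize}
Hence $Q_j$ is the unique best explanation for $x$, and $H(1\cnd x)=1$.

For (a), let $P$ be concentrated on $y_\ell0^\infty$. Then $\Err(P)\ge L/2$. Given $d$ and $\ell$, we can find $y_\ell$ and $T$ by simulating the construction until $\ell$ is used. So $\KK(P)\le3\log q+O(\log a)$. Given $k$, we can choose $a=O(k)$ such that $3\log q=k-O(\log k)$ and $\KK(P)\le k$. Then $L\ge2^{\gamma k}/\poly(k)$.

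For (b), round $\delta$ up to a power of two, $\delta'\le1/2$. Change $P$ so that, after each of the $|T|$ strings $x$ considered above, it outputs $1$ with probability $\delta'$; in all other cases it outputs $0$ after $y_\ell$. This adds $O(\log k)$ to the complexity bound, which we allow for in the choice of $a$. These strings contribute
\[
\sum_{u=0}^{|T|-1}(1-\delta')^{u+2}=\Omega(\min\{1/\delta,L\})\ge\frac1{\delta\poly(k)}.\qedhere
\]
\end{proof}

\begin{remark}
In part (a), the sequence $y_\ell0^\infty$ has $P$-probability $1$, so its randomness deficiency is at most $O(1)$. Its prefixes have at least $2^{\gamma k}/\poly(k)$ different best explanations. For our decompressor, this is an example of the kind asked about at the end of~\cite{mil}.
\end{remark}

\section{Open questions}

What is the smallest $c$ such that $\Err(P)\le2^{c\KK(P)+o(\KK(P))}$ for all optimal decompressors? We have shown that
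\[
\tfrac13(1-1/\alpha)\le c\le1-1/\alpha .
\]

Theorem~\ref{th:lower} uses a specially constructed decompressor, while the upper bounds hold for all of them. We do not know whether some optimal decompressor makes $\Err(P)$ polynomial in $\KK(P)$ for every $P$. By Theorems~\ref{th:uncertain} and~\ref{th:info}, only almost deterministic bits of measures with much information about the halting problem have to be considered.

\end{document}
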